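# ROBUST EXISTENCE OF THE NEWTON DIRECTION IMPLIES $\mathcal O(nL)$ CONVERGENCE OF LONG-STEP METHODS BASED ON FACTOR MAPS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Burer and Monteiro bound the iteration count of the feasible long-step method for $\Phi(PXP^T,P^{-T}SP^{-1})=\nu I$ in terms of the second derivative of $\Phi$. We show that no bound on any derivative is needed for *factor maps* $\Phi=G^{-1}XSG$, where $G$ is any differentiable factor of $X$ or of the Nesterov–Todd scaling matrix. Suppose that the Newton system at each scaled iterate is nonsingular for all constraint data. Suppose also that it remains so when the eigenvalues of $\Phi$ are replaced by any positive numbers whose largest ratio is less than $1+\epsilon$ times the current one. Then the method takes $\mathcal O(nL)$ iterations, with a constant that depends only on $\epsilon$ and the parameters of the algorithm. The bounds $\mathcal O(n\sqrt{\kappa_P}L)$, $\mathcal O(n^2L)$, $\mathcal O(n^2L)$ and $\mathcal O(n^3L)$ for the four examples of Burer and Monteiro all become $\mathcal O(nL)$. For the last three maps, every sequence of scalings gives $\mathcal O(nL)$ in a fixed two-sided neighborhood with eigenvalue ratio below 9. Above 9, and for large $n$, the iterates can converge to a nonoptimal point.

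KEY WORDS: semidefinite programming, interior-point methods, long-step methods, existence of Newton directions, iteration complexity

## 1 Introduction

A long-step path-following method moves along a Newton direction until it reaches the boundary of a wide neighborhood of the central path. In linear programming it reduces the duality gap by a factor $2^{-L}$ in $\mathcal O(nL)$ iterations (see [5]). In semidefinite programming (SDP), the central path equation $XS=\nu I$ must first be put in a symmetric form

$$\Phi(PXP^T,P^{-T}SP^{-1})=\nu I, \tag{1}$$

and the known bounds depend on both the map $\Phi$ and the scaling matrix $P$. Standard choices are

$$\Phi(X,S)=(XS+SX)/2, \tag{2}$$
$$\Phi(X,S)=L_x^TSL_x, \tag{3}$$
$$\Phi(X,S)=X^{1/2}SX^{1/2}, \tag{4}$$
$$\Phi(X,S)=W^{1/2}XSW^{-1/2}, \tag{5}$$

where $L_x$ is the lower Cholesky factor of $X$ and $W\succ0$ solves $WXW=S$.

Monteiro [6] proved an $\mathcal O(n^{3/2}L)$ bound for the HKM direction. For (2) with scalings that make $X$ and $S$ commute, Monteiro and Zhang [9] obtained $\mathcal O(n\sqrt{\kappa_P}L)$, where $\kappa_P$ is a condition number determined by the scalings. This is $\mathcal O(nL)$ for the Nesterov–Todd direction (see also Sturm and Zhang [11]). For (4), Monteiro and Tsuchiya [7] obtained $\mathcal O(n^{3/2}L)$ for a subclass of scalings, and $\mathcal O(nL)$ for all scalings in an operator-norm neighborhood of restricted radius. Other wide-neighborhood methods modify the step. Li and Terlaky [4] obtain $\mathcal O(\sqrt{\kappa_Pn}\,L)$ with a different direction and neighborhood, and Yamashita and Yang [13] obtain $\mathcal O(nL)$ for an arc search with Nesterov–Todd scaling.

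The closest work is that of Burer and Monteiro [2], who treat a general map $\Phi$. They require the scaled iterates to lie in a set on which $\Phi_x\Phi_s^*$ is symmetric and positive definite, which guarantees that the Newton direction exists. They then add three quantitative hypotheses, their Assumptions 7–9. Their Theorem 3.3 gives $\mathcal O(\Omega L)$ iterations, where $\Omega$ bounds a scaled norm of $\Phi''$ and must be estimated for each map.

Our main result, Theorem 3.6, shows that for factor maps an existence hypothesis alone suffices. These maps form an infinite-dimensional class containing (3)–(5), and they also generate the commutative directions of (2). If the Newton direction exists robustly, in the sense of Definition 2.1, then the algorithm of [2] takes $\mathcal O(nL)$ iterations, with the same constant for all factor maps. We assume no symmetry of $\Phi_x\Phi_s^*$, no commutativity and no derivative bound. The second derivative need not exist. For the examples of [2] the comparison is as follows.

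| Map | Scaled iterates | Bound in [2] | Best published bound known to us | This paper |
|---|---|---|---|---|
| (2) | $XS=SX$ | $n\sqrt{\kappa_P}L$ | $n\sqrt{\kappa_P}L$ [9] | $nL$ |
| (3) | $XS$ lower triangular | $n^2L$ | $n^2L$ [2] | $nL$ |
| (4) | $XS=SX$ | $n^2L$ | $n^{3/2}L$ [7] | $nL$ |
| (5) | $XS=SX$ | $n^3L$ | $n^3L$ [2] | $nL$ |

Three further results complement the main theorem.

- The guaranteed stepsize, of order $1/n$, is optimal for every factor map (Proposition 3.8).
- With a different centering parameter and line search, the same existence hypothesis gives $\mathcal O(\sqrt nL+n)$ iterations (Theorem 3.9).
- For (3)–(5), the eigenvalue ratio 9 is the threshold for convergence under arbitrary scalings (Theorem 4.6).

The framework of [2] also admits maps that are not factor maps. Apart from (2), we make no claim about them.

The link between existence of directions and monotonicity goes back to Shida, Shindoh and Kojima [10]; see also [8, 12]. The new step here turns existence into a dimension-free estimate on the derivative of the factor. It uses averaging over random subsets, a standard decoupling device (see [1]).

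Section 2 describes the maps, the hypothesis and the algorithm. Section 3 contains the analysis and Section 4 the examples. The nonconvergence example is in the appendix.

### 1.1 Notation and Terminology

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the positive definite matrices of order $n\ge2$, and $A\bullet B=\operatorname{Tr}(A^TB)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. Linear maps between matrix spaces carry the norm induced by $\|\cdot\|_F$. For $X,S\succ0$, set

$$\mu(X,S)=X\bullet S/n,\qquad \kappa(X,S)=\lambda_{\max}[XS]/\lambda_{\min}[XS].$$

The entries of a positive diagonal matrix $D$ are $d_i$, and $\operatorname{cond}[D]=\max_id_i/\min_id_i$. The submatrix of $M$ with rows $\mathcal I$ and columns $\mathcal J$ is $M_{\mathcal{IJ}}$.

## 2 The Long-Step Algorithm for Factor Maps

This section introduces the problem, the class of maps, the existence hypothesis and the algorithm.

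### 2.1 The SDP problem and its neighborhoods

Consider the pair

$$\min\{C\bullet X: A_i\bullet X=b_i\ (i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

where $A_1,\dots,A_m\in\mathcal S^n$ are linearly independent and both problems are strictly feasible. For $0<\tau<1<\bar\tau\le\infty$, define

$$\mathcal N(\tau,\bar\tau)=\{(X,S)\in\mathcal S^n_{++}\times\mathcal S^n_{++}:\ \tau\mu\le\lambda_{\min}[XS],\ \lambda_{\max}[XS]\le\bar\tau\mu\}.$$

Put $\gamma=1-\tau$. For all maps considered here, $\mu$ and $\mathcal N(\tau,\infty)$ are the duality gap and the neighborhood $\mathcal N_{-\infty}(\gamma)$ of [2]. Let $\delta=\gamma$ if $\bar\tau=\infty$, and $\delta=\min\{\gamma,\tau(1-1/\bar\tau)\}$ otherwise.

Scaling by a nonsingular $P$ sends $X$ to $PXP^T$ and applies $B\mapsto P^{-T}BP^{-1}$ to $S$, $C$ and each $A_i$. It preserves feasibility and the eigenvalues of $XS$.

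### 2.2 Factor maps

A *factor* is a differentiable map $G:\mathcal S^n_{++}\to\mathbb R^{n\times n}$ with $G(U)G(U)^T=U$. Each factor defines two *factor maps*:

- type $\theta=0$: $\ \Phi(X,S)=G(U)^TSG(U)$ with $U=X$;
- type $\theta=1/2$: $\ \Phi(X,S)=(G(U)^TSG(U))^2$ with $U=W^{-1}$.

In both cases, with $G=G(U)$,

$$X=G\Phi^\theta G^T,\qquad S=G^{-T}\Phi^{1-\theta}G^{-1}. \tag{6}$$

In particular $\Phi=G^{-1}XSG$. The correspondence $(X,S)\mapsto(U,\Phi)$ is a differentiable bijection of $\mathcal S^n_{++}\times\mathcal S^n_{++}$, and (6) is its differentiable inverse. The Cholesky factor with $\theta=0$ gives (3). The factor $G(U)=U^{1/2}$ gives (4) with $\theta=0$ and (5) with $\theta=1/2$.

For $\sigma\in(0,1)$, the Newton system at a feasible point is

$$\Phi'(X,S)[\Delta X,\Delta S]=\sigma\mu I-\Phi(X,S), \tag{7a}$$
$$A_i\bullet\Delta X=0\ \ (i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=0. \tag{7b}$$

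Equations (7b) imply $\Delta X\bullet\Delta S=0$. Conversely, every orthogonal pair satisfies (7b) for some data with $m=1$. Take $A_1=\Delta S$ if $\Delta S\ne0$, and otherwise take any nonzero $A_1$ orthogonal to $\Delta X$.

### 2.3 Existence of the Newton direction

Write $\Phi(X,S)=Q\Lambda Q^T$ with $Q$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We call $F=GQ$ a *frame* of $(X,S)$. For a positive diagonal $D$, let

$$(X_D,S_D)=(FD^\theta F^T,\ F^{-T}D^{1-\theta}F^{-1}). \tag{8}$$

This pair has the same $U$ as $(X,S)=(X_\Lambda,S_\Lambda)$, and $\Phi(X_D,S_D)=QDQ^T$.

**Definition 2.1.** A pair $(X,S)$ is *regular* if (7) is nonsingular for all $m$ and all linearly independent $A_1,\dots,A_m$. For $\epsilon\in(0,1]$, it is *$\epsilon$-regular* if it has a frame for which $(X_D,S_D)$ is regular whenever $\operatorname{cond}[D]<(1+\epsilon)\kappa(X,S)$.

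Every pair in the set $\mathcal C$ of [2], where $\Phi_x\Phi_s^*$ is symmetric and positive definite, is regular [2, Theorem 2.2].

Fix a frame. For $Y\in\mathcal S^n$, define

$$M(Y)=F^{-1}\,G'(U)[2FYF^T]\,Q.$$

Differentiating $GG^T=U$ shows that $M(Y)=Y+K(Y)$ with $K(Y)$ skew-symmetric. The linear map $K$ does not depend on $D$. For any matrix $M$, set

$$p_D[M]=\sum_{i,j}d_i^{1-\theta}d_j^\theta M_{ij}^2,\qquad q_D[M]=p_D[M]+\operatorname{Tr}(DM^2). \tag{9}$$

If $M$ has symmetric part $Y$ and skew part $K$, expanding gives

$$q_D[M]=\begin{cases}2\sum_{i,j}d_iM_{ij}Y_{ij},&\theta=0,\\[2pt] \frac12\sum_{i,j}\big[(\sqrt{d_i}+\sqrt{d_j})^2Y_{ij}^2-(\sqrt{d_i}-\sqrt{d_j})^2K_{ij}^2\big],&\theta=1/2.\end{cases} \tag{10}$$

We abbreviate $p_D(Y)=p_D[M(Y)]$ and $q_D(Y)=q_D[M(Y)]$.

**Lemma 2.2.** *The pair $(X_D,S_D)$ is regular if and only if $q_D(Y)>0$ for all $Y\ne0$.*

*Proof.* The kernel of $\Phi'(X_D,S_D)$ is obtained by varying $U$ in (6) with $\Phi$ fixed. It is therefore parametrized bijectively by $Y$, through $M=M(Y)$ and

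$$A=F(MD^\theta+D^\theta M^T)F^T,\qquad B=-F^{-T}(M^TD^{1-\theta}+D^{1-\theta}M)F^{-1}. \tag{11}$$

Here $-A\bullet B=2q_D(Y)$. By the remarks after (7), regularity means that no nonzero kernel element has $A\bullet B=0$. Equivalently, the form $q_D$ is definite. By a dimension count, $K(Y)=0$ for some $Y\ne0$, and (10) gives $q_D(Y)>0$ for this $Y$. So a definite $q_D$ is positive definite. ∎

Consequently $(X,S)$ is regular exactly when the number

$$\beta(X,S)=\min\Big\{1,\ \min_{Y\ne0}q_\Lambda(Y)/p_\Lambda(Y)\Big\}$$

is positive. A change of frame conjugates $M$ and $\Lambda$ by the same orthogonal matrix, so $\beta$ does not depend on the frame.

We use *normalized coordinates*, obtained by applying the scaling $(F\Lambda^{\theta/2})^{-1}$ to the point and to the already computed direction. In these coordinates $X=I$ and $S=\Lambda$. Let $H=\sigma\mu I-\Lambda$. Differentiating (8) at $D=\Lambda$ in the direction $H$ gives one solution of (7a). Adding (11), we find that all solutions are

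$$\Delta X=\theta H\Lambda^{-1}+T+T^T,\qquad \Delta S=(1-\theta)H-T^T\Lambda-\Lambda T, \tag{12}$$

where $T=\Lambda^{-\theta/2}M(Y)\Lambda^{\theta/2}$ and $Y\in\mathcal S^n$. Note that

$$p_\Lambda(Y)=\|\Lambda^{1/2}T\|_F^2,\qquad q_\Lambda(Y)=p_\Lambda(Y)+\operatorname{Tr}(\Lambda T^2),\qquad \lambda_i\Delta X_{ii}+\Delta S_{ii}=H_{ii}. \tag{13}$$

### 2.4 The long-step path-following algorithm

Write $(X_\alpha,S_\alpha)=(X,S)+\alpha(\Delta X,\Delta S)$.

**Long-Step Algorithm.** Let $L>1$, $\sigma\in(0,1)$ and a feasible point in $\mathcal N(\tau,\bar\tau)$ with gap $\mu_0$ be given.

**Repeat until** $\mu\le2^{-L}\mu_0$:

1. Choose a nonsingular $P$, and scale the data and the iterate. Call the scaled iterate $(X,S,y)$.
2. Solve (7).
3. Let $\hat\alpha$ be the supremum of the $\alpha$ for which the segment from $(X,S)$ to $(X_\alpha,S_\alpha)$ lies in $\mathcal N(\tau,\bar\tau)$.
4. Take the step $\hat\alpha$ and undo the scaling.

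**End**

By (13) and $\Delta X\bullet\Delta S=0$, the gap along the step is

$$\mu_\alpha=(1-\alpha+\alpha\sigma)\mu.$$

The new point lies in $\mathcal N(\tau,\bar\tau)$ unless $\mu_{\hat\alpha}=0$, in which case it is optimal. For $\bar\tau=\infty$ this is the algorithm of [2]. That paper also allows other steps with a gap no larger than $\mu_{\hat\alpha}$. Our $\mathcal O(nL)$ bounds hold for any such step that ends in the neighborhood.

## 3 Analysis of the Long-Step Method

We first bound the number of iterations in terms of $\beta$. We then show that $\epsilon$-regularity bounds $\beta$ from below, uniformly over all dimensions and all factor maps.

### 3.1 The stepsize

Fix a regular feasible pair in $\mathcal N(\tau,\bar\tau)$ and use normalized coordinates. Put

$$t=\tau\mu,\qquad h=\|\Lambda^{-1/2}H\|_F,\qquad r=h/\beta(X,S).$$

Since $(\operatorname{Tr}H)^2\le h^2\operatorname{Tr}\Lambda$ and $h^2\le n\mu(\sigma^2/\tau-2\sigma+1)$, we have

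$$(1-\sigma)^2n\mu\le h^2\le n\mu/\tau. \tag{14}$$

**Lemma 3.1.** *The Newton direction satisfies*

$$\|\Lambda^{1/2}T\|_F\le r,\qquad \|\Delta X\|_F\le2r/\sqrt t,\qquad \|\Lambda^{-1/2}\Delta S\Lambda^{-1/2}\|_F\le3r/\sqrt t.$$

*Proof.* Let $\rho=\|\Lambda^{1/2}T\|_F$. Substituting (12) into $\Delta X\bullet\Delta S=0$ gives

$$2\beta\rho^2\le2q_\Lambda(Y)=\theta(1-\theta)h^2+2(1-2\theta)\operatorname{Tr}(HT).$$

If $\theta=0$, then $\operatorname{Tr}(HT)\le h\rho$ gives $\rho\le r$. If $\theta=1/2$, then $\rho\le r/\sqrt8$. By (12), the other two norms are at most $(\theta h+2\rho)/\sqrt t$ and $(h+2\rho)/\sqrt t$. Finally, $h\le r$. ∎

The next lemma works with the matrix inequalities that define the neighborhood, so it needs no expansion of $\Phi$.

**Lemma 3.2.** *We have $(X_\alpha,S_\alpha)\in\mathcal N(\tau,\bar\tau)$ whenever*

$$0\le\alpha\le\min\Big\{\frac14,\ \frac{\sqrt t}{4r},\ \frac{\sigma\delta\mu}{12r^2}\Big\}.$$

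*Proof.* By Lemma 3.1, $\|\alpha\Delta X\|\le1/2$. Hence $X_\alpha\succ0$, and

$$X_\alpha^{-1}=I-\alpha\Delta X+\alpha^2\Delta X^2X_\alpha^{-1},\qquad 0\preceq\Delta X^2X_\alpha^{-1}\preceq(8r^2/t)I. \tag{15}$$

For a scalar $c$ and $Z=\Lambda-c\mu I$, equation (12) yields the identity

$$\begin{aligned}S_\alpha-c\mu_\alpha(I-\alpha\Delta X)={}&\big[(1-\alpha)I-\alpha\theta H\Lambda^{-1}\big]Z-\alpha(T^TZ+ZT)\\&+\alpha\sigma(1-c)\mu I-\alpha^2(1-\sigma)c\mu\,\Delta X.\end{aligned} \tag{16}$$

The diagonal matrix in brackets is at least $I/2$, because $\alpha\le1/4$ and $\alpha\|H\Lambda^{-1}\|\le\alpha h/\sqrt t\le1/4$. Also $(1-\sigma)\sqrt t\le r$ by (14), so $(1-\sigma)t\|\Delta X\|\le2r^2$.

Take $c=\tau$, so that $0\preceq Z\preceq\Lambda$. For a unit vector $w$, put $z=w^TZw$. Then $|w^TZTw|\le\sqrt z\,\|Z^{1/2}T\|\le r\sqrt z$. By (15) and (16),

$$w^T(S_\alpha-\tau\mu_\alpha X_\alpha^{-1})w\ge\frac z2-2\alpha r\sqrt z+\alpha\sigma\gamma\mu-10\alpha^2r^2\ge\alpha\sigma\gamma\mu-12\alpha^2r^2\ge0.$$

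Thus $S_\alpha\succ0$ and $\lambda_{\min}[X_\alpha S_\alpha]\ge\tau\mu_\alpha$.

If $\bar\tau<\infty$, take $c=\bar\tau$ and $k=\bar\tau/\tau$, so that $0\preceq-Z\preceq k\Lambda$. With $z=-w^TZw$, the same estimates give

$$w^T(S_\alpha-\bar\tau\mu_\alpha X_\alpha^{-1})w\le-\frac z2+2\alpha r\sqrt{kz}-\alpha\sigma(\bar\tau-1)\mu+2k\alpha^2r^2\le4k\alpha^2r^2-\alpha\sigma(\bar\tau-1)\mu.$$

This is nonpositive because $\delta\le(\bar\tau-1)/k$. ∎

**Proposition 3.3.** *If every scaled iterate has $\beta(X,S)\ge\beta_0>0$, then the algorithm stops within*

$$\left\lceil\frac{9\,nL}{\sigma(1-\sigma)\tau\delta\beta_0^2}\right\rceil$$

*iterations.*

*Proof.* By (14), $r^2\le n\mu/(\tau\beta_0^2)$. Lemma 3.2 then gives $\hat\alpha\ge\sigma\tau\delta\beta_0^2/(12n)$. Each iteration multiplies the gap by $1-(1-\sigma)\hat\alpha$, and $12\ln2<9$. ∎

### 3.2 From existence to a uniform estimate

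Fix an $\epsilon$-regular pair and a frame as in Definition 2.1. Put $\kappa=\kappa(X,S)$ and $\kappa'=(1+\epsilon)\kappa$. By Lemma 2.2 and continuity,

$$q_D(Y)\ge0\quad\text{for all }Y\in\mathcal S^n\text{ and all }D\text{ with }\operatorname{cond}[D]\le\kappa'. \tag{17}$$

In this subsection, $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on $\epsilon$. In particular, $\kappa\lesssim\kappa'-1$ and $\sqrt\kappa\lesssim\sqrt{\kappa'}-1$.

Let $\mathcal I\subseteq\{1,\dots,n\}$ have complement $\mathcal J$. Let $D(\mathcal I,a)$ be the diagonal matrix with entries $a$ on $\mathcal I$ and $1$ on $\mathcal J$. Let $\Pi_{\mathcal I}$ be the projection that keeps the matrix entries having exactly one index in $\mathcal I$.

The next lemma shows that $K$ is close to a bounded entrywise multiplication.

**Lemma 3.4.** *Let $c_{ii}=0$, and let $c_{ij}=K(e_ie_j^T+e_je_i^T)_{ij}$ for $i\ne j$. Define the linear map $E$ by $K(Y)_{ij}=c_{ij}Y_{ij}+E(Y)_{ij}$. Then*

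$$|c_{ij}|\lesssim1,\qquad \|E\|\lesssim\kappa^{-1/2}.$$

*Proof.* Apply (10) and (17) with $Y=e_ie_j^T+e_je_i^T$ and $D=D(\{i\},\kappa')$. For $\theta=0$ we get $\kappa'(1+c_{ij})+1-c_{ij}\ge0$. For $\theta=1/2$ we get $(\sqrt{\kappa'}-1)|c_{ij}|\le\sqrt{\kappa'}+1$. Since $c_{ji}=-c_{ij}$, the first claim follows in both cases.

We next show that, for every $\mathcal I$,

$$\|\Pi_{\mathcal I}\circ K\circ(\mathrm{id}-\Pi_{\mathcal I})\|\lesssim\kappa^{-1/2}. \tag{18}$$

Since $\Pi_{\mathcal I}=\Pi_{\mathcal J}$, it suffices to consider $Y$ supported on $\mathcal J\times\mathcal J$. Let $u=\|\Pi_{\mathcal I}K(Y)\|_F$ and $D=D(\mathcal I,\kappa')$.

If $\theta=1/2$, then (10) and (17) give $(\sqrt{\kappa'}-1)^2u^2\le4\|Y\|_F^2$, as required.

If $\theta=0$, then $q_D(Y)=2\|Y\|_F^2$. Let $Y'$ be the symmetric matrix with $Y'_{\mathcal{IJ}}=K(Y)_{\mathcal{IJ}}$ and zero diagonal blocks. Then $\|Y'\|_F=u$. Since $q_D$ is linear in $D$, (17) gives

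$$q_D(Y')\le q_D(Y')+q_{D(\mathcal J,\kappa')}(Y')=2(\kappa'+1)u^2.$$

The symmetric bilinear form of $q_D$ takes at $(Y,Y')$ the value

$$2\,Y\bullet Y'+(\kappa'-1)\sum_{i\in\mathcal I}\sum_j\big(M(Y)_{ij}Y'_{ij}+M(Y')_{ij}Y_{ij}\big)=\tfrac12(\kappa'-1)u^2,$$

because $Y\bullet Y'=0$ and the rows of $Y$ indexed by $\mathcal I$ vanish. The Cauchy–Schwarz inequality for the positive semidefinite form $q_D$ now yields

$$u\le\frac{4\sqrt{\kappa'+1}}{\kappa'-1}\,\|Y\|_F.$$

This proves (18).

Now choose $\mathcal I$ uniformly at random among all subsets. Consider the coefficient of the variable $Y_{ab}=Y_{ba}$ in $K(Y)_{ij}$, where $i\ne j$. It survives in the operator of (18) exactly when $\mathcal I$ separates $i$ from $j$ and does not separate $a$ from $b$. This event has probability $0$ if $\{a,b\}=\{i,j\}$, probability $1/2$ if $a=b$, and probability $1/4$ otherwise. Hence

$$\mathbb E\big[\Pi_{\mathcal I}K(Y-\Pi_{\mathcal I}Y)\big]=\tfrac14E(Y+\operatorname{Diag}Y),$$

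where $\operatorname{Diag}Y$ is the diagonal part of $Y$. The inverse of $Y\mapsto Y+\operatorname{Diag}Y$ has norm at most one. Averaging (18) therefore gives $\|E\|\lesssim\kappa^{-1/2}$. ∎

**Lemma 3.5.** *There is a number $\beta_\epsilon>0$, depending only on $\epsilon$, such that $\beta(X,S)\ge\beta_\epsilon$ for every $\epsilon$-regular pair of every factor map.*

*Proof.* Write $M=M(Y)$ and $M^0=M-E(Y)$, so that $M^0_{ij}=(1+c_{ij})Y_{ij}$. By Lemma 3.4,

$$\|M\|_F+\|M^0\|_F+\sqrt\kappa\,\|M-M^0\|_F\lesssim\|Y\|_F. \tag{19}$$

We first prove $p_D(Y)\lesssim q_D(Y)$ for every $D=D(\mathcal I,\kappa)$. For such a $D$,

$$p_D(Y)=\kappa\|M_{\mathcal{II}}\|_F^2+\kappa^{1-\theta}\|M_{\mathcal{IJ}}\|_F^2+\kappa^\theta\|M_{\mathcal{JI}}\|_F^2+\|M_{\mathcal{JJ}}\|_F^2. \tag{20}$$

Let $\eta=\epsilon/(1+\epsilon)$. Then $\operatorname{cond}[D-\eta I]\le\kappa'$, so (17) gives

$$q_D(Y)\ge q_D(Y)-q_{D-\eta I}(Y)=\sum_{i,j}w_{ij}M_{ij}^2+\eta\operatorname{Tr}(M^2), \tag{21}$$

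where $w_{ij}=d_i^{1-\theta}d_j^\theta-(d_i-\eta)^{1-\theta}(d_j-\eta)^\theta$. If $\theta=0$, then $w_{ij}=\eta$. If $\theta=1/2$, the arithmetic-geometric mean inequality gives

$$w_{ij}\ge\tfrac\eta2\Big(\sqrt{d_i/d_j}+\sqrt{d_j/d_i}\Big)\ge\eta.$$

Since $\|M\|_F^2+\operatorname{Tr}(M^2)=2\|Y\|_F^2$, we obtain in both cases

$$\|Y\|_F^2\lesssim q_D(Y). \tag{22}$$

Together with (19), this bounds the last term of (20), and also the third term if $\theta=0$. If $\theta=1/2$, then (21) bounds both middle terms:

$$\tfrac\eta2\sqrt\kappa\,\|\Pi_{\mathcal I}M\|_F^2\le q_D(Y)+\eta\|M\|_F^2\lesssim q_D(Y).$$

It remains to bound the first term of (20), and the second if $\theta=0$. Let $\mathcal Q$ and $\mathcal Q^0$ be the self-adjoint operators on $\mathcal S^n$ representing the forms $Y\mapsto q_D[M]$ and $Y\mapsto q_D[M^0]$. The form $q_D[\cdot]$ on $\mathbb R^{n\times n}$ has norm at most $2\kappa$. So (17) and (19) give

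$$\mathcal Q\succeq0,\qquad \|\mathcal Q\|\lesssim\kappa,\qquad \|\mathcal Q-\mathcal Q^0\|\lesssim\sqrt\kappa.$$

Using $\|\mathcal QY\|_F^2\le\|\mathcal Q\|\,q_D(Y)$ and (22), we conclude that

$$\|\mathcal Q^0Y\|_F^2\lesssim\kappa\,q_D(Y). \tag{23}$$

By (10), $\mathcal Q^0$ acts entrywise, and it multiplies the block $Y_{\mathcal{II}}$ by $2\kappa$. Thus

$$\kappa\|M^0_{\mathcal{II}}\|_F^2\lesssim\kappa\|Y_{\mathcal{II}}\|_F^2\lesssim q_D(Y).$$

If $\theta=0$, then $(\mathcal Q^0Y)_{ij}=\kappa M^0_{ij}+M^0_{ji}$ for $i\in\mathcal I$ and $j\in\mathcal J$. So (19), (22) and (23) give $\kappa\|M^0_{\mathcal{IJ}}\|_F^2\lesssim q_D(Y)$. In both estimates we may replace $M^0$ by $M$, because $\kappa\|M-M^0\|_F^2\lesssim q_D(Y)$ by (19) and (22).

All terms of (20) are now bounded. Hence there is $\beta_\epsilon\in(0,1]$, depending only on $\epsilon$, such that

$$q_D(Y)-\beta_\epsilon p_D(Y)=(1-\beta_\epsilon)p_D(Y)+\operatorname{Tr}(DM^2)\ge0$$

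at every vertex of the cube $\{d\in[1,\kappa]^n\}$. For fixed $Y$, this expression is concave and positively homogeneous in $d$. It is therefore nonnegative on the cube and on its positive multiples, one of which contains the diagonal of $\Lambda$. ∎

### 3.3 Iteration complexity

**Theorem 3.6. (Iteration Complexity of the Long-Step Algorithm)** *For each $\epsilon\in(0,1]$ there is a constant $c_\epsilon$ with the following property. For every $n\ge2$, every factor map and every problem as in Subsection 2.1, if each scaled iterate is $\epsilon$-regular, then the Long-Step Algorithm stops within*

$$\left\lceil\frac{c_\epsilon\,nL}{\sigma(1-\sigma)\tau\delta}\right\rceil$$

*iterations. In the wide neighborhood $\mathcal N_{-\infty}(\gamma)$, we have $\tau\delta=\gamma(1-\gamma)$.*

*Proof.* Combine Lemma 3.5 with Proposition 3.3, and take $c_\epsilon=9/\beta_\epsilon^2$. ∎

**Corollary 3.7.** *Fix $\sigma,\tau,\bar\tau$, and let $\Phi$ be any factor map. The algorithm takes $\mathcal O(nL)$ iterations, with a constant independent of $\Phi$, in each of the following cases.*

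*(a) Every scaled iterate has a frame for which all the pairs $(X_D,S_D)$ are regular. This holds, for instance, if they all lie in the set $\mathcal C$ of [2].*

*(b) The scalings are arbitrary, and every pair with $\kappa(X,S)<\kappa^*$ is regular, where $\kappa^*>\bar\tau/\tau$ is fixed.*

*Proof.* Take $\epsilon=1$ in (a), and $\epsilon=\min\{1,\kappa^*\tau/\bar\tau-1\}$ in (b). ∎

No factor map admits a better order for the guaranteed stepsize. The next result concerns a single iteration only.

**Proposition 3.8.** *Let $(X,S)\in\mathcal N(\tau,\bar\tau)$ be regular, with $\lambda_{\min}[XS]=\tau\mu$, and suppose that $(1-\sigma)^2n>1/\tau$. Then there is a problem for which $(X,S)$ is feasible and*

$$\hat\alpha\le\frac{4\sigma\gamma}{(1-\sigma)^2n-1/\tau}.$$

*Proof.* Use normalized coordinates with $\lambda_1=t$. By Lemma 2.2, the map $Y\mapsto T+T^T$ is injective, and hence bijective. So (7a) has a solution with

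$$\Delta X=\tfrac12H\Lambda^{-1}+\tfrac{h}{2\sqrt t}\,e_1e_1^T.$$

By (13), $\Delta X_{ii}\Delta S_{ii}=H_{ii}^2/(4\lambda_i)$ for $i>1$, and $\Delta X_{11}\Delta S_{11}=H_{11}^2/(4t)-h^2/4$. Hence $\Delta X\bullet\Delta S=0$. This solution is therefore the Newton direction of a problem with $m=1$, $C=S$ and $b_1=A_1\bullet X$.

Membership in the neighborhood requires

$$0\le(X_\alpha)_{11}(S_\alpha)_{11}-\tau\mu_\alpha=\alpha\sigma\gamma\mu+\alpha^2\Delta X_{11}\Delta S_{11}.$$

The claim follows from (14) and $H_{11}^2/t\le\mu/\tau$. ∎

The coefficient of $L$ can be reduced by changing $\sigma$ and the line search. The proof combines our lemmas with the potential-reduction argument of Kojima, Mizuno and Yoshise [3].

**Theorem 3.9.** *Let $\Phi$ be a factor map, $\bar\tau=\infty$ and $\sigma=n/(n+\sqrt n)$. In step 4, take instead the $\alpha\in[0,\hat\alpha]$ that minimizes*

$$f=(n+\sqrt n)\ln\mu-\ln\det(XS),$$

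*or take $\hat\alpha$ if $\mu_{\hat\alpha}=0$. If every scaled iterate has $\beta\ge\beta_0>0$, the method stops within*

$$\left\lceil\frac{208\,(\sqrt nL+n\ln(1/\tau))}{\gamma\tau\beta_0^2}\right\rceil$$

*iterations. In particular, for fixed $\gamma$ and $\epsilon$, it takes $\mathcal O(\sqrt nL+n)$ iterations if every scaled iterate is $\epsilon$-regular.*

*Proof.* Here $\sigma\ge1/2$, and (14) gives $r^2\ge h^2\ge\mu/4$. So $\alpha=\gamma t/(104r^2)$ satisfies the hypothesis of Lemma 3.2, and $3\alpha r/\sqrt t\le1/2$. By (13), the derivative of $f$ along the Newton direction is

$$\frac{\operatorname{Tr}H}{\sigma\mu}-\operatorname{Tr}(H\Lambda^{-1})=-\frac{h^2}{\sigma\mu}.$$

We have $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. By Lemma 3.1, the change in $f$ is therefore at most

$$-\frac{\alpha h^2}\mu+\frac{13\alpha^2r^2}t=-\frac{\alpha h^2}\mu+\frac{\alpha\gamma}8\le-\frac{\alpha h^2}{2\mu}\le-\frac{\gamma\tau\beta_0^2}{208}.$$

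The bound follows because $0\le f-\sqrt n\ln\mu\le n\ln(1/\tau)$ on the neighborhood. ∎

## 4 Examples

For the maps (3)–(5) we can estimate $\beta$ directly and obtain explicit constants. Write $N=QM(Y)Q^T=G^{-1}\dot G$, where $\dot G$ is the corresponding derivative of the factor. Then

$$q_\Lambda(Y)-p_\Lambda(Y)=\operatorname{Tr}(\Phi N^2). \tag{24}$$

### 4.1 The $L_x^TSL_x$ Map

**Proposition 4.1.** *For the map (3), if $XS$ is lower triangular, then $\beta(X,S)=1$ and $(X,S)$ is $1$-regular. If instead $D\preceq\Phi\preceq2D$ for a positive diagonal $D$ with $d_1\le\dots\le d_n$, then $\beta(X,S)\ge1/2$.*

*Proof.* Here $N$ is lower triangular, so $\operatorname{Tr}(DN^2)=\sum_id_iN_{ii}^2\ge0$ for every positive diagonal $D$. If $XS$ is lower triangular, the symmetric matrix $\Phi=L_x^{-1}XSL_x$ is diagonal. With $Q=I$ we get $q_D\ge p_D$ for every $D$, which proves the first statement.

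In the second case, the ordering of the $d_i$ gives $\|ND^{1/2}\|_F\le\|D^{1/2}N\|_F$. Hence

$$\operatorname{Tr}(\Phi N^2)\ge\operatorname{Tr}\big((\Phi-\tfrac32D)N^2\big)\ge-\tfrac12\|D^{1/2}N\|_F\|ND^{1/2}\|_F\ge-\tfrac12\|\Phi^{1/2}N\|_F^2.$$

The right side equals $-p_\Lambda(Y)/2$, and (24) applies. ∎

### 4.2 The $X^{1/2}SX^{1/2}$ and $W^{1/2}XSW^{-1/2}$ Maps

Here $G=X^{1/2}$ and $G=W^{-1/2}$, respectively.

**Proposition 4.2.** *For the maps (4) and (5), if $G\Phi+\Phi G\succeq0$, then $\beta(X,S)=1$. Every commuting pair satisfies this condition and is $1$-regular.*

*Proof.* Since $\dot G$ is symmetric,

$$\operatorname{Tr}(\Phi N^2)=\tfrac12(\Phi G^{-1}+G^{-1}\Phi)\bullet(\dot GG^{-1}\dot G).$$

The first matrix is congruent to $G\Phi+\Phi G$ and the second is positive semidefinite. So (24) is nonnegative.

If $X$ and $S$ commute, one orthogonal $Q$ diagonalizes $X$, $S$, $G$ and $\Phi$, so the condition holds. For this frame every pair $(X_D,S_D)$ commutes, and is therefore regular. ∎

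For (4) the condition reads $X^{1/2}S+SX^{1/2}\succeq0$. This is the non-strict form of the condition used by Monteiro and Tsuchiya [7] for their long-step method.

### 4.3 The $XS+SX$ Map

The map (2) is not a factor map, but its commutative directions come from one.

**Lemma 4.3.** *If $XS=SX$, the Newton direction of (2) at $(X,S)$ equals the direction obtained from (4) with the further scaling $P=X^{1/2}$.*

*Proof.* Both maps commute with orthogonal conjugation, so assume $X=\operatorname{diag}(x_i)$ and $S=\operatorname{diag}(s_i)$. Put $H=\sigma\mu I-XS$ and

$$\Gamma_{ij}=(s_i+s_j)\Delta X_{ij}+(x_i+x_j)\Delta S_{ij}.$$

For (2), equation (7a) is $\Gamma_{ij}/2=H_{ij}$. The further scaling gives the pair $(X^2,X^{-1}S)$. Equation (7a) for (4) at that pair, written in the original variables, is

$$\frac{\sqrt{x_ix_j}}{x_i+x_j}\,\Gamma_{ij}=H_{ij}.$$

The two systems agree because $H$ is diagonal. ∎

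**Theorem 4.4.** *Suppose that every scaled iterate satisfies*

- *$XS=SX$, for the map (2);*
- *$XS$ is lower triangular, for the map (3);*
- *$G\Phi+\Phi G\succeq0$, for the maps (4) and (5).*

*Then the Long-Step Algorithm in $\mathcal N_{-\infty}(\gamma)$ stops within*

$$\left\lceil\frac{9\,nL}{\sigma(1-\sigma)\gamma(1-\gamma)}\right\rceil$$

*iterations.*

*Proof.* By Propositions 4.1 and 4.2 and Lemma 4.3, Proposition 3.3 applies with $\beta_0=1$. ∎

Such scalings always exist, since every pair can be scaled to $(I,\Lambda)$.

### 4.4 Arbitrary scalings

**Lemma 4.5.** *For the maps (3)–(5), every pair with $\kappa=\kappa(X,S)<9$ satisfies $\beta(X,S)\ge1-\sqrt\kappa/3$.*

*Proof.* The matrix $N$ is either triangular or the product of a positive definite and a symmetric matrix. So $N$ and the similar matrix $T$ have real eigenvalues, and $\operatorname{Tr}(T^2)\ge0$. By homogeneity in $\Lambda$, assume $1\le\lambda_i\le k^2$, where $k=\sqrt\kappa$. Put $c=k/3$. By (13), it suffices to prove

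$$c\sum_{i,j}\lambda_iT_{ij}^2+\sum_{i,j}(\lambda_i-1-c)T_{ij}T_{ji}\ge0.$$

The terms with $i=j$ are nonnegative. For $i\ne j$, let $x=\sqrt{\lambda_i}$ and $y=\sqrt{\lambda_j}$. The form in $(T_{ij},T_{ji})$ is positive semidefinite if

$$x^2+y^2-2cxy\le2+2c\le x^2+y^2+2cxy.$$

The right inequality holds because $x,y\ge1$. The left side is convex on $[1,k]^2$, so we check the vertices. The vertex $(1,1)$ is clear. At $(1,k)$ and $(k,1)$ the inequality is $(k-3)(k+1)\le0$. At $(k,k)$ it follows from $k^2(3-k)\le4\le3+k$. ∎

**Theorem 4.6.** *Let $\Phi$ be one of the maps (3)–(5), and fix $\sigma,\tau,\bar\tau$.*

*(a) If $\bar\tau/\tau<9$, the algorithm in $\mathcal N(\tau,\bar\tau)$ takes $\mathcal O(nL)$ iterations for every sequence of scalings, including $P=I$.*

*(b) Suppose that $\bar\tau/\tau>9$, which includes $\bar\tau=\infty$. For all sufficiently large $n$ there are a problem, a starting point and a sequence of scalings such that every Newton system encountered is nonsingular and the iterates converge to a nonoptimal point. The stopping test then fails forever when $L$ is large enough.*

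Part (a) follows from Lemma 4.5 and Proposition 3.3 with $\beta_0=1-\frac13\sqrt{\bar\tau/\tau}$. Part (b) is proved in the appendix.

## REFERENCES

1. J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.
2. S. Burer and R.D.C. Monteiro. A general framework for establishing polynomial convergence of long-step methods for semidefinite programming. *Optimization Methods and Software*, 18:1–38, 2003.
3. M. Kojima, S. Mizuno, and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, 50:331–342, 1991.
4. Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM Journal on Optimization*, 20:2853–2875, 2010.
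5. S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18:964–981, 1993.
6. R.D.C. Monteiro. Primal-dual path-following algorithms for semidefinite programming. *SIAM Journal on Optimization*, 7:663–678, 1997.
7. R.D.C. Monteiro and T. Tsuchiya. Polynomial convergence of a new family of primal-dual algorithms for semidefinite programming. *SIAM Journal on Optimization*, 9:551–577, 1999.
8. R.D.C. Monteiro and P.R. Zanjácomo. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research*, 25:381–399, 2000.
9. R.D.C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Mathematical Programming*, 81:281–299, 1998.
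10. M. Shida, S. Shindoh, and M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM Journal on Optimization*, 8:387–396, 1998.
11. J.F. Sturm and S. Zhang. On the long-step path-following method for semidefinite programming. *Operations Research Letters*, 22:145–150, 1998.
12. L. Tunçel and H. Wolkowicz. Strengthened existence and uniqueness conditions for search directions in semidefinite programming. *Linear Algebra and its Applications*, 400:31–60, 2005.
13. M. Yamashita and Y. Yang. A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275, 2026.

## Appendix

**Proof of Theorem 4.6(b).** In this proof, $(X,S)$ denotes an unscaled pair.

*The kernel.* By (6), the kernel of the linearization of (1) consists of the pairs

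$$(TX+XT^T,\ -T^TS-ST)\qquad\text{with}\qquad PTP^{-1}=\dot GG^{-1}.$$

Here $G$ is the factor at the scaled pair. The matrix $\dot G$ ranges over the lower triangular matrices for (3), and over the symmetric matrices for (4) and (5). Call such a $T$ admissible for $P$. Admissible matrices form a subspace that contains $I$, and they have real eigenvalues.

If $T$ is admissible and $TX+XT^T=0$, then $X^{-1/2}TX^{1/2}$ is skew-symmetric with real eigenvalues, so $T=0$. Hence, for each $A\in\mathcal S^n$, the kernel contains a unique pair $(A,B_P)$. Likewise, the linearized equation with $\nu=\sigma\mu$ has a unique solution of the form $(0,J_P)$. Both $B_P$ and $J_P$ are continuous in $(X,S,P)$.

*The starting point.* Choose $\kappa$ and $d$ with $9<\kappa<\bar\tau/\tau$ and $6<d^2<\kappa-3$. Set

$$\Lambda_0=\tau\operatorname{diag}(\kappa,1,1),\qquad T_0=\begin{pmatrix}0&1&1\\-3&d&0\\-3&0&-d\end{pmatrix}.$$

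The characteristic polynomial of $T_0$ is $x(x^2-d^2+6)$, so $T_0$ is diagonalizable over $\mathbb R$.

At $(I,\Lambda_0)$, the matrix $T_0$ is admissible for some scaling $P_1$. For (3), take $P_1$ with $P_1T_0P_1^{-1}$ diagonal. For (4) and (5), write $\Lambda_0^{\theta/2}T_0\Lambda_0^{-\theta/2}=R^{-1}\Sigma R$ with $\Sigma$ real and diagonal. Take $G_1=R^TR$ and $P_1=G_1\Lambda_0^{\theta/2}$. By (6), the scaled pair has factor $G_1$, and $P_1T_0P_1^{-1}G_1=R^T\Sigma R$ is symmetric, as required.

Replacing $P_1$ by $-P_1$ if necessary, assume $\det P_1>0$. Fix a continuous path of nonsingular $3\times3$ matrices from $I$ to $P_1$. Let $\mathcal P$ be this path with the block $I_{n-3}$ appended.

Start at $(X^0,S^0)=(I,\Lambda_0\oplus\lambda I_{n-3})$, where $\lambda$ is chosen so that $\mu=1$. As $n\to\infty$ we have $\lambda\to1$. So for large $n$ the point lies in $\mathcal N(\tau,\bar\tau)$, with the lower eigenvalue bound active and the upper bound strict.

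*The problem.* Fix $\zeta>0$ with $\zeta^2<2\tau(\kappa-3-d^2)$, and put

$$T=(T_0\oplus0)+\zeta n^{-1/2}I,\qquad A=T+T^T.$$

For large $n$, the matrix $A$ is nonsingular. Let $A_1,\dots,A_m$ be a basis of the orthogonal complement of $A$ in $\mathcal S^n$. Let $b_i=\operatorname{Tr}A_i$, $C=S^0$ and $y^0=0$.

Equations (7b) say that $\Delta X\in\mathbb RA$ and $A\bullet\Delta S=0$. Put $e_P=-A\bullet B_P$. The Newton system is nonsingular exactly when $e_P\ne0$, and then

$$(\Delta X,\Delta S)=(0,J_P)+s(A,B_P),\qquad s=\frac{A\bullet J_P}{e_P}.$$

At the starting point, $e_P>0$ for $P=I$, by Propositions 4.1 and 4.2. For $P=P_1\oplus I$ the matrix $T$ is admissible, so

$$e_P=2\sum_{i,j}S^0_{ii}T_{ij}(T_{ij}+T_{ji})=8\tau(d^2+3-\kappa)+4\zeta^2<0.$$

The maps (3)–(5) act blockwise on block diagonal pairs. So at the starting point, $J_P$ is block diagonal for $P\in\mathcal P$, and its leading block is bounded independently of $n$. Moreover, $\operatorname{Tr}\Phi=X\bullet S$ gives $\operatorname{Tr}J_P=-(1-\sigma)n$. Thus

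$$A\bullet J_P=\mathcal O(1)-2\zeta(1-\sigma)\sqrt n,$$

which is negative on all of $\mathcal P$ when $n$ is large. Fix such an $n$.

By continuity and compactness, there is a closed ball $\mathcal B$ about $(X^0,S^0)$, of radius $\omega>0$, on which these three sign conditions persist. We may also assume that $X,S\succ0$ and that the upper eigenvalue bound is strict on $\mathcal B$.

*The iteration.* Let the current iterate lie in $\mathcal B$, with the lower eigenvalue bound active. Since $e_P$ changes sign along $\mathcal P$, we can choose $P\in\mathcal P$ with $e_P\ne0$ and $|s|$ arbitrarily large.

In normalized coordinates, take $c=\tau$ in (16) and a unit vector $w$ with $Zw=0$. The identities in (15) and (16) do not require regularity. Whenever $X_\alpha\succ0$, they give

$$w^T(S_\alpha-\tau\mu_\alpha X_\alpha^{-1})w=\alpha\sigma\gamma\mu-\alpha^2(1-\sigma)\tau\mu\,w^T\Delta Xw-\alpha^2\tau\mu_\alpha\,w^T\Delta X^2X_\alpha^{-1}w.$$

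The normalized $\Delta X$ has the same eigenvalues as $sX^{-1}A$. Let $a>0$ be the smallest absolute value of an eigenvalue of $X^{-1}A$, and take $\alpha=1/(\tau a^2s^2)$. As $|s|\to\infty$, the right side is at most $\alpha\mu(\sigma\gamma-1+o(1))$, which is negative. Hence $\hat\alpha=\mathcal O(s^{-2})$. Since $B_P$ and $J_P$ are bounded on $\mathcal P$, the iterate moves by $\mathcal O(1/|s|)$.

At iteration $k=0,1,\dots$, we can therefore choose the scaling so that the iterate moves by at most $2^{-k-2}\omega$. The next iterate then lies in $\mathcal B$. Its lower eigenvalue bound is again active, by the maximality of $\hat\alpha$, so the construction continues. The iterates converge to a point of $\mathcal B$. There $X\bullet S>0$, so the limit is not optimal. ∎
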